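# Counting New Queries in Offline Contextual Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In offline contextual Bayesian optimization, a learner chooses both a task and an action to evaluate, and seeks a good action for every task. Char et al. [2019] proposed Multi-Task Thompson Sampling (MTS) for this problem. They bounded its normalized simple regret using a general theorem based on adaptive submodularity and information theory. We replace that analysis with a counting argument of a few lines. After $T$ rounds on a task set $\mathcal X$ and an action set $\mathcal A$, the regret is nonzero with probability at most $|\mathcal X||\mathcal A|/T$, for every prior and noise level. This gives the published inequality, with its exact constants, whenever the noise variance is at most $|\mathcal X|^3/6$ times the largest prior variance. Some restriction is unavoidable: we show that the published inequality is false under very large noise, and that our threshold is optimal up to an absolute constant.

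## 1 Introduction

Many black-box optimization problems consist of several related tasks, each with its own best action. With a simulator, the learner can decide which task receives the next evaluation. MTS makes this decision by drawing a reward function from the posterior and querying where the draw promises the greatest improvement. Theorem 1 of Char et al. [2019] asserts that, for finite $\mathcal X$ and $\mathcal A$, its normalized simple regret satisfies

$$
\mathbb E[R_{T,f}]\le |\mathcal X|\left(\frac1T+\sqrt{\frac{|\mathcal X||\mathcal A|\gamma_T}{2T}}\right), \tag{1}
$$

where $\gamma_T$ is the maximum information gain.

In this paper, we analyze MTS through one observation. If the posterior draw shows any room for improvement, then MTS queries a task-action pair that it has never tried. The draw is exactly as likely to show room for improvement as the true function is, and there are only $|\mathcal X||\mathcal A|$ pairs to try. Our results are as follows.

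- **An unconditional bound.** The observation gives $\mathbb P(R_{T,f}>0)\le|\mathcal X||\mathcal A|/T$. The proof invokes no earlier result.
- **The published inequality.** Inequality (1) follows by elementary algebra unless the observations are nearly uninformative. In particular, it holds for all noiseless problems. With at least two tasks, it holds whenever the noise variance is at most the largest prior variance.
- **A necessary correction.** Char et al. write their pseudocode with noiseless observations, but their model allows Gaussian noise of any variance. In that generality (1) is false, so it cannot be proved as printed. We give counterexamples that match our sufficient conditions up to absolute constants.

## 2 Related Work

The closest work is that of Char et al. [2019]. Their proof checks monotonicity, adaptive submodularity [Golovin and Krause, 2011] and a condition on optimal query sequences. It then applies the myopic posterior sampling theorem of Kandasamy et al. [2019], which carries the main difficulty. Chung et al. [2020] restate (1) and refer to the same proof. We know of no other proof of (1), and of no earlier counterexample.

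Later work in this setting studies other algorithms. Li et al. [2023] use upper and lower confidence bounds to obtain a guarantee for the reported policy that is uniform over tasks. Chang et al. [2026] analyze a collaborative method whose local step is a variant of MTS based on the posterior mean. In contrast, we keep the original algorithm and the original notion of regret.

Both ingredients of our argument are familiar. Exchanging the true function for a posterior draw is the basis of the analysis of Thompson sampling [Thompson, 1933] by Russo and Van Roy [2014]; see also Osband et al. [2013, Lemma 1]. Charging suboptimal behavior to a finite supply of unexplored pairs is in the spirit of the "explore or exploit" arguments of Kearns and Singh [2002] and Brafman and Tennenholtz [2002]. Our contribution is to notice that, for MTS, these two ideas suffice without any estimate of how fast the posterior concentrates.

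## 3 A Counting Analysis of Multi-Task Thompson Sampling

### 3.1 Preliminaries

Let $\mathcal X$ and $\mathcal A$ be finite sets of tasks and actions, and let $\omega(x)\ge0$ be the weight of task $x$. Write $m=|\mathcal X|$ and $N=|\mathcal X||\mathcal A|$. The reward function $f:\mathcal X\times\mathcal A\to\mathbb R$ has a Gaussian process (GP) prior, whose largest variance is

$$
v=\max_{x,a}\operatorname{Var}f(x,a).
$$

In round $t$, the learner queries $(x_t,a_t)$ and sees $y_t=f(x_t,a_t)+\epsilon_t$. The noise variables $\epsilon_t\sim\mathcal N(0,\sigma_\epsilon^2)$ are independent, and we allow $\sigma_\epsilon=0$. Let $D_t$ be the data from the first $t$ rounds, and let $\mathcal A_t(x)$ be the set of actions queried for task $x$ in those rounds.

For any function $g:\mathcal X\times\mathcal A\to\mathbb R$, define the *gap* of task $x$ and the *normalized simple regret* by

$$
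\Delta_t(g,x)=\omega(x)\Big(\max_{a\in\mathcal A}g(x,a)-\max_{a\in\mathcal A_t(x)}g(x,a)\Big),
\qquad
R_{t,g}=\frac{\sum_x\Delta_t(g,x)}{\sum_x\Delta_0(g,x)}.
$$

A maximum over an empty $\mathcal A_t(x)$ is read as $\min_a g(x,a)$, and $0/0$ is read as $0$. With these conventions, $R_{T,f}$ is exactly the regret defined by Char et al. It lies in $[0,1]$ and is nonincreasing in $T$.

Finally, $\gamma_T$ is the maximum of the mutual information $I(D_T;f)$ over all ways of choosing $T$ queries. Our results hold whether or not this maximum allows adaptive choices. Logarithms are natural.

### 3.2 The Algorithm and Its Guarantee

Algorithm 1 is MTS with no initial random search, which is the setting of (1). Ties may be broken arbitrarily.

---

**Algorithm 1** Multi-Task Thompson Sampling [Char et al., 2019]

**for** $t=1,\dots,T$:

1. Draw $\widetilde f_t$ from the posterior of $f$ given $D_{t-1}$.
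2. Choose $x_t\in\operatorname{argmax}_x\Delta_{t-1}(\widetilde f_t,x)$.
3. Choose $a_t\in\operatorname{argmax}_a\widetilde f_t(x_t,a)$ and observe $y_t$.

---

**Theorem 1.** *For every prior, every noise level and every $T\ge1$, Algorithm 1 satisfies*

$$
\mathbb E[R_{T,f}]\le\mathbb P(R_{T,f}>0)\le\frac{|\mathcal X||\mathcal A|}{T}.
$$

**Corollary 2.** *Inequality (1) holds under either of the following conditions:*

1. $\gamma_T\ge 2/|\mathcal X|^2$;
2. $\sigma_\epsilon^2\le|\mathcal X|^3\,v/6$.

Both proofs are in Appendix A. Theorem 1 improves the dependence on $T$ from $\sqrt{\gamma_T/T}$ to $1/T$. It also controls the probability of missing the optimum of even one task of positive weight. The outer factor $|\mathcal X|$ in (1), which Char et al. suspected was an artifact of their analysis, does not appear.

It may be surprising that the bound does not depend on the noise. The reason is that $R_{T,f}$ gives credit for *querying* an optimal action, whether or not the learner recognizes it. Like (1), Theorem 1 concerns the best queried action, which under noise need not be the action with the best observed reward.

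## 4 The Effect of Large Noise

As $\sigma_\epsilon\to\infty$, the information gain tends to zero and the right side of (1) tends to $|\mathcal X|/T$, however many actions there are. No algorithm can search a large unstructured action set that quickly.

**Proposition 3.** *Let the rewards $f(x,a)$ be independent standard normal variables, and let $\omega\equiv1$.*

1. *Inequality (1) fails for $|\mathcal X|=1$, $|\mathcal A|=1000$, $T=20$ and $\sigma_\epsilon=2000$.*
2. *There is an absolute constant $K$ such that, for every number of tasks, (1) fails for $|\mathcal A|=K$, $T=4|\mathcal X|$ and $\sigma_\epsilon^2=16K|\mathcal X|^3$. In these instances $\gamma_T\ge1/(16K|\mathcal X|^2)$.*

The proof is in Appendix B. The second part shows that both thresholds in Corollary 2 are optimal up to absolute constants.

With one task, Char et al. obtain (1) by direct substitution into the myopic posterior sampling theorem. The first example therefore also contradicts that theorem in the form quoted in their appendix. We make no claim about other formulations of it.

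## 5 Conclusion

The regret of MTS can be bounded by counting the pairs it queries for the first time. The resulting bound holds for every prior and noise level. It recovers the inequality of Char et al. up to a noise level within a constant factor of one at which that inequality can fail. The argument relies on finiteness, and continuous task or action spaces would need a further idea.

# Appendix

## A Proofs of Theorem 1 and Corollary 2

***Proof** (Theorem 1).* Call round $t$ *new* if $(x_t,a_t)$ has not been queried before. At most $N$ rounds are new.

If $R_{t-1,\widetilde f_t}>0$, then the largest gap $\Delta_{t-1}(\widetilde f_t,x_t)$ is positive. Hence $\mathcal A_{t-1}(x_t)$ contains no maximizer of $\widetilde f_t(x_t,\cdot)$. Since $a_t$ is such a maximizer, round $t$ is new.

Given $D_{t-1}$, the functions $f$ and $\widetilde f_t$ have the same law. Since regret is nonincreasing, for each $t\le T$ we get

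$$
\mathbb P(R_{T,f}>0)\le\mathbb P(R_{t-1,f}>0)=\mathbb P(R_{t-1,\widetilde f_t}>0)\le\mathbb P(\text{round }t\text{ is new}).
$$

Summing over $t$ gives $T\,\mathbb P(R_{T,f}>0)\le N$. The bound on the expectation follows from $R_{T,f}\le1$. $\square$

The original pseudocode does not specify the score of a task that has not yet been queried. If one gives such tasks priority instead of using our convention, the proof still applies, because any query to such a task is new.

***Proof** (Corollary 2).* Let $\rho=m/T$ and $p=\mathbb E[R_{T,f}]$. Inequality (1) reads

$$
p\le\rho+\sqrt{m^2\gamma_T/2}\,\sqrt{N/T}.
$$

This is trivial if $\rho\ge1$, so assume $\rho<1$. We have $p\le1$, and Theorem 1 gives $p\le\sqrt p\le\sqrt{N/T}$. Therefore

$$
p=\rho p+(1-\rho)p\le\rho+\sqrt{1-\rho}\,\sqrt{N/T}.
$$

So (1) holds whenever $m^2\gamma_T\ge2(1-\rho)$. This settles the first condition.

Now assume the second condition, with $\sigma_\epsilon>0$. Querying a pair of variance $v$ in all $T$ rounds and averaging the observations reveals its reward with noise variance $\sigma_\epsilon^2/T$. Thus

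$$
\gamma_T\ge\tfrac12\log\left(1+Tv/\sigma_\epsilon^2\right). \tag{2}
$$

By (2), Bernoulli's inequality and $\log u\le u-1$,

$$
2m^2\gamma_T\ge m^2\log\Big(1+\frac{6}{\rho m^2}\Big)\ge\log\frac6\rho=\log24-\log(4\rho)\ge4(1-\rho),
$$

as required.

It remains to treat $\sigma_\epsilon=0$. If $v>0$, then $\gamma_T=\infty$ and the first condition applies. If $v=0$, then $\widetilde f_t=f$, so a task has gap zero as soon as it is queried. While the regret is positive, MTS therefore chooses an unqueried task. Since $T>m$, we get $p=0$. $\square$

## B Proof of Proposition 3

Here $v=1$, so every posterior variance is at most $1$. By the chain rule for mutual information, each round contributes at most $\frac12\log(1+\sigma_\epsilon^{-2})$, even if queries are adaptive. Hence $\gamma_T\le T/(2\sigma_\epsilon^2)$, and the right side of (1) is at most

$$
\frac mT+\frac{\sqrt{m^3|\mathcal A|}}{2\sigma_\epsilon}. \tag{3}
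$$

For the lower bounds we use one consequence of independence. Given the history and the true rewards of the pairs queried so far, the rewards of all other pairs are still independent standard normals.

***Proof** (part 1).* List the rewards in the order in which their actions are first queried, followed by the unqueried ones in a fixed order. The resulting variables $Z_1,\dots,Z_{1000}$ are independent standard normals, and every queried reward is among the first $20$. On the event

$$
\max_{i\le20}Z_i\le2,\qquad\max_{i>20}Z_i\ge3,\qquad\min_iZ_i\ge-4,
$$

we have $R_{T,f}\ge(\max_iZ_i-2)/(\max_iZ_i+4)\ge1/7$. With $\Phi$ the standard normal distribution function, this event has probability at least

$$
\Phi(2)^{20}\left(1-\Phi(3)^{980}\right)-1000\,\Phi(-4)\ge0.63\cdot0.73-0.032>0.42.
$$

Thus $\mathbb E[R_{T,f}]>0.06$, whereas (3) equals $0.05+\sqrt{1000}/4000<0.058$. $\square$

***Proof** (part 2).* Let $M$ be the maximum of $K$ independent standard normals, and let $b=\mathbb E M$. Since $b\to\infty$ as $K\to\infty$, we may fix $K$ so that $b>28$. The Gaussian Poincaré inequality implies that a $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. Hence $\mathbb E|M-b|\le1$.

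Write $R_{T,f}=U/W$, where $U=\sum_x\Delta_T(f,x)$ and $W=\sum_x\Delta_0(f,x)$. The denominator is a sum of $2m$ variables, each distributed as $M$, so

$$
\mathbb E|W-2mb|\le2m.
$$

For the numerator, let $Q$ be the set of queried pairs and fix an action $a_0$. The reward credited to a queried task is the reward of a pair in $Q$. The reward credited to an unqueried task $x$ is at most $f(x,a_0)$. Therefore

$$
U\ge\sum_x\max_af(x,a)-\sum_{(x,a)\in Q}|f(x,a)|-\sum_x|f(x,a_0)|.
$$

Each round adds at most one pair to $Q$, and the reward of that pair is conditionally standard normal. So $\mathbb EU\ge mb-T-m=m(b-5)$.

Since $0\le R_{T,f}\le1$, we have $U=R_{T,f}W\le2mb\,R_{T,f}+|W-2mb|$. Taking expectations gives

$$
\mathbb E[R_{T,f}]\ge\frac{m(b-5)-2m}{2mb}=\frac12-\frac7{2b}>\frac38.
$$

But (3) equals $\frac14+\frac18=\frac38$, so (1) fails. Finally, (2) gives

$$
\gamma_T\ge\frac12\log\Big(1+\frac1{4Km^2}\Big)\ge\frac1{16Km^2}. \qquad\square
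$$
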